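# A FULL-NEWTON STEP INFEASIBLE INTERIOR-POINT METHOD WITH AN $O(n\sqrt m\,\log(n\kappa))$ ITERATION BOUND INDEPENDENT OF THE ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a feasible primal-dual pair of linear optimization problems whose $m\times n$ matrix $A$ has rank $m<n$ and circuit imbalance $\kappa_A$. Kheirfam's full-Newton step infeasible method needs $O(n)$ steps per digit of accuracy. We give a variant which, in exact real arithmetic, finds an exact optimal pair after $O(\sqrt{nm(n-m)}\,\log(n\kappa_A))$ full-Newton steps. This bound does not involve the accuracy, the right-hand side, the objective or the size of the solutions. The method works on an extension with $3n$ variables, uses an adaptive barrier update, and performs additional linear algebra between the steps.

**Key words:** *linear optimization, infeasible interior-point methods, full-Newton steps, circuit imbalance, polynomial complexity*

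**Mathematics Subject Classification:** *90C05, 90C51*

## 1 Introduction

Full-Newton step infeasible interior-point methods (IIPMs) for linear optimization (LO) go back to Roos [13], who later removed their centering steps [14]. Using Darvay's technique [7], Kheirfam [11] derived a new direction for such a method. He proved that $10\sqrt2\,n\log(\Theta/\epsilon)$ steps give an $\epsilon$-solution, where $\Theta$ is the largest of the initial gap and the initial residual norms. Gu and Roos [10] refuted a conjecture that would have replaced $n$ by $\sqrt n$ in the analysis of [13]. Embeddings with artificial variables do achieve $\sqrt n$ [18], and the weighted paths of Lee and Sidford [12] achieve $\sqrt m$ up to logarithms. All these bounds tend to infinity as $\epsilon\to0$.

Bounds depending only on $A$ originate with Tardos [16]. Vavasis and Ye [17] obtained an exact solution in $O(n^{3.5}\log(\bar\chi_A+n))$ interior-point iterations, where $\log(\bar\chi_A+n)$ has the same order as $\log(n\kappa_A)$. Dadush et al. [3] reduced this to $O(n^{2.5}\log n\,\log(\bar\chi_A^*+n))$, with $\bar\chi_A^*$ the infimum of $\bar\chi$ over column scalings. Allamigeon et al. [1] bounded the iteration count by straight line complexities. Their bound is never below $n^{3/2}$, and circuit estimates as in [4] turn it into $O(n^{3/2}r\log(n\kappa_A))$, where $r:=\min\{m,n-m\}$. The trust region method of [5] is optimal up to a constant among methods that stay in the $\ell_2$-neighborhood of the central path.

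Other approaches are measured differently. The framework of [6] uses $O(mn)$ approximate solves. For very large $n/m$, sampling [2] reduces the problem to smaller ones. A recent preprint [19] announces a strongly polynomial algorithm with $O(nm^2+m^{50})$ operations.

We ask how many full-Newton steps suffice for an exact solution if the iterates may be infeasible. For feasible problems we prove the bound
$$O\big(\sqrt{nm(n-m)}\,\log(n\kappa_A)\big)=O\big(n\sqrt r\,\log(n\kappa_A)\big).$$
It is smaller than $n^{3/2}r\log(n\kappa_A)$ by the factor $\sqrt{nr}$, and its polynomial part is $o(n^{3/2})$ whenever $r=o(n)$. To our knowledge, it is new. If an upper bound on $\kappa_A$ is supplied, then $m$ and $n-m$ can be replaced by the numbers of orders of magnitude occurring in a bounded optimal pair.

The method follows the centers of perturbed problems in which unused orders of magnitude of the data have been removed. The primal and dual data are compressed by different rules, so that the primal iterates are almost monotone. This lets us charge the curvature of the whole trajectory to a potential whose range depends on the primal scales alone.

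Several ingredients are borrowed. The direction is from [11]. The extension, the grouping of variables by size and the guessing of the condition number are from [17]. Replacing data by smaller equivalent data is the idea of Frank and Tardos [9]. Our circuit arguments follow the pattern of [4, 6, 8], and the curvature integral is that of Sonnevend, Stoer and Zhao [15].

Section 2 collects facts on circuits and describes the extension. Section 3 defines the perturbed problems and the algorithm. In Section 4 we analyze one step, show that the algorithm is well defined, count its rounds and steps, and arrive at the main result, Theorem 4.12. Section 5 concludes.

## 2 Preliminaries

Let $A\in R^{m\times n}$ have rank $m$, with $1\le m<n$, and consider
$$(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$
As in [11], we are given $\xi>0$ such that $\|(x^*;s^*)\|_\infty\le\xi$ for some optimal pair. Put
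$$r_b^0:=b-\xi Ae,\qquad r_c^0:=c-\xi e,\qquad \Theta:=\max\{n\xi^2,\|r_b^0\|,\|r_c^0\|\}.$$
An $\epsilon$-solution is a triple with $x,s\ge0$ for which $x^Ts$, $\|b-Ax\|$ and $\|c-A^Ty-s\|$ are at most $\epsilon$. Operations on vectors are componentwise, $e$ is the all-one vector, and $z_G$ is $z$ with the entries outside $G$ set to zero.

Let $\mathrm{sc}(z)$ be the least number of intervals $[\alpha,2\alpha]$ covering the positive entries of $z$, and put
$$m_x:=1+\mathrm{sc}(x^*),\qquad m_s:=1+\mathrm{sc}(s^*).$$
Intersect the primal optimal face with $[0,\xi]^n$. A vertex of this set has at most $m$ entries in $(0,\xi)$. On the dual side the corresponding number is $n-m$. Hence $(x^*,s^*)$ can be chosen with
$$m_x\le m+2,\qquad m_s\le n-m+2.\tag{2.1}$$

A nonzero vector of a subspace $L\subseteq R^N$ is *elementary* if its support is minimal. The circuit imbalance $\kappa=\kappa(L)$ is the largest ratio $|h_i/h_j|$ of nonzero entries of an elementary vector, and $\kappa_A:=\kappa(\ker A)$. We use three known facts [3, 8].

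**(C1)** One has $\kappa(L^\perp)=\kappa(L)$. Every $d\in L$ has a *conformal decomposition*: it is a sum of at most $N$ elementary vectors $h$ such that $h_j\ne0$ implies $h_jd_j>0$.

**(C2)** Let $L=\ker\mathcal A$, with $\mathcal A$ of full row rank, and let $B$ be a basis. Let $T$ map $z$ to the vector of $z+L$ supported on $B$. Then $|T_{ji}|\le\kappa$.

**(C3)** The number $\bar\chi_{\mathcal A}:=\sup_D\|\mathcal A^T(\mathcal AD\mathcal A^T)^{-1}\mathcal AD\|$, where $D$ is positive diagonal, equals $\max_B\|\mathcal A_B^{-1}\mathcal A\|$. It therefore lies in $[\kappa,N\kappa]$.

Let $x>0$ and let $P$ be the orthogonal projector onto $\{h/x:h\in L\}$. Taking $D=\mathrm{diag}(x)^2$ in (C3) and using the symmetry of $P$, we get
$$|P_{ij}|,\ |(I-P)_{ij}|\le N\kappa\min\{x_i/x_j,\ x_j/x_i\}.\tag{2.2}$$

We now describe the extension of [17]. Let $\bar x$ and $\bar s$ be the least-norm points of $\{x:Ax=b\}$ and $c+\mathrm{im}\,A^T$. Their norms are at most $\sqrt n\,\xi$. Put $N:=3n$, $\Xi:=16\sqrt n\,\xi$ and
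$$L:=\{(p,q,-p):A(p-q)=0\},\qquad L^\perp=\{(t+g,-g,t):g\in\mathrm{im}\,A^T,\ t\in R^n\},$$
$$\hat x:=(e,\ e-\bar x/\Xi,\ e),\qquad \hat s:=(e+\bar s/\Xi,\ e-\bar s/\Xi,\ e).$$
The extended pair is
$$(E)\qquad \min\{\hat s^Tx:x\in\hat x+L,\ x\ge0\},\qquad\min\{\hat x^Ts:s\in\hat s+L^\perp,\ s\ge0\}.$$
The entries of $\hat x$ and $\hat s$ lie in $[1/2,2]$, and $\|e-\hat x\hat s\|\le 3/16+1/256<1/4$. Also $\hat x\notin L$ and $\hat s\notin L^\perp$. The vectors
$$x^{\rm opt}:=(x^*/\Xi,\ 0,\ 2e-x^*/\Xi),\qquad s^{\rm opt}:=(s^*/\Xi,\ e-s^*/\Xi,\ 0)$$
are feasible and complementary, hence optimal. They satisfy $\mathrm{sc}(x^{\rm opt})\le m_x$ and $\mathrm{sc}(s^{\rm opt})\le m_s$.

**Lemma 2.1.** *One has $\kappa(L)\le\kappa_A$. If $0\le\epsilon\le\Theta$, a feasible pair of $(E)$ with $g:=x^Ts\le\epsilon/(2560n\Theta)$ yields an $\epsilon$-solution of $(P)$ and $(D)$.*

*Proof.* Let $(p,q,-p)$ be elementary. If $p_jq_j\neq0$ for some $j$, then by minimality it is a multiple of $(e_j,e_j,-e_j)$, where $e_j$ is the $j$th unit vector. Otherwise $p$ and $q$ have disjoint supports and $p-q$ is elementary in $\ker A$. This proves the first claim.

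Denote the three blocks of a vector by superscripts. Orthogonality gives $x^Ts^{\rm opt}+s^Tx^{\rm opt}=g$, so $x^{(2)},s^{(3)}\le2ge$. With $\nu:=32\sqrt n\,g\le\epsilon/\Theta$, put
$$x^\nu:=(1-\nu)\Xi(x^{(1)}-x^{(2)})+\nu\xi e,\qquad s^\nu:=(1-\nu)\Xi(s^{(1)}-s^{(3)})+\nu\xi e.$$
These vectors are nonnegative. For a suitable $y$ their residuals are $\nu r_b^0$ and $\nu r_c^0$. Since $x^{(1)},s^{(1)}\le2e$,
$$(x^\nu)^Ts^\nu\le\Xi^2(x^{(1)}+2ge)^T(s^{(1)}+2ge)\le10ng\,\Xi^2\le\epsilon.\qquad\square$$

## 3 The Perturbed Problems and the Algorithm

From now on $x,s\in R^N$ and $\kappa:=\kappa_A$. We fix
$$M\ge100N\kappa,\qquad K:=M^{16},\qquad \ell_k:=K^{-k},\qquad\sigma_k:=\ell_k/M^{11}\quad(k\in Z).$$
The need to know $\kappa$ is removed in subsection 4.6.

**The search direction.** We rescale $s$ after each step so that the barrier parameter stays equal to one. Thus $v:=\sqrt{xs}$ and $\delta(x,s):=\|e-v^2\|$. The *step toward $(x',s')$ with parameter $\theta$* solves
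$$x+\Delta x\in x'+L,\qquad s+\Delta s\in s'+L^\perp,\qquad s\Delta x+x\Delta s=v(e-v^2)-\theta e,\tag{3.1}$$
and sets $x_+:=x+\Delta x$ and $s_+:=(s+\Delta s)/(1-\theta)$. For $\theta=0$ the last equation is that of [11]. The term $-\theta e$ anticipates the barrier update.

**Layerings.** We state the definitions for $(L,\hat x,x)$. They apply equally to $(L^\perp,\hat s,s)$. Given $\pi:\{1,\dots,N\}\to Z$, put
$$G_k:=\{j:\pi(j)>k\},\qquad\rho_k:=\min\{\|w_{G_k}\|:w\in\hat x+L\}.$$
Choose a basis greedily in nondecreasing order of $\pi$. Let $T$ be its map from (C2), and let $\zeta:=T\hat x$. Then $T_{ji}\ne0$ implies $\pi(i)\ge\pi(j)$. Since $\zeta=Tw$ for every $w\in\hat x+L$,
$$|\zeta_j|\le M\rho_k\qquad(j\in G_k).\tag{3.2}$$

A *factor sequence* is a nonincreasing sequence $(\lambda_k)_{k\in Z}$ with finitely many values, the smallest being zero and the largest positive. An index $k$ is a *cut* if $\lambda_k>\lambda_{k+1}$. The last cut is denoted by $p(\lambda)$. We call $(\pi,\lambda)$ a *layering* if
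$$\rho_k\le\lambda_{k+1}\ell_{k+2}\quad\text{at every cut }k.\tag{3.3}$$
Its *compressed vector* is given by $z_j:=\zeta_j/\lambda_{\pi(j)}$, with $0/0:=0$. By (3.2) and (3.3), $\zeta_j=0$ whenever $\lambda_{\pi(j)}=0$. Applying them at the last cut before $\pi(j)$ gives
$$|z_j|\le M\ell_{k+2}\qquad(k\text{ a cut},\ j\in G_k).\tag{3.4}$$

The perturbed problem has $z$ in place of $\hat x$. We say that $x$ *fits* the layering if
$$x\in z+L,\qquad x_j\ge\ell_{\pi(j)}/M^{10}\quad\text{for all }j.$$
A *state* is a pair $(x,s)$ with $\delta(x,s)\le1/4$, together with a primal layering that $x$ fits and a dual layering that $s$ fits. Superscripts $P$ and $D$ distinguish the sides when necessary. The initial state is $(\hat x,\hat s)$, where on both sides $\pi\equiv1$, $\lambda_k=1$ for $k\le1$, and $\lambda_k=0$ for $k>1$.

A round of the algorithm has three phases. Let $\mathrm{cell}(t)$ be the least $k$ with $t\ge\ell_k$. Primed quantities belong to the new map $\pi'$.

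**Phase 1 (new layers).** On the primal side put $\pi'(j):=\mathrm{cell}(x_j)$. Let $\gamma_k$ be $\rho'_k/\ell_{k+2}$ rounded up to an integer power of $K$, with zero left unchanged. Put
$$\lambda'_{k+1}:=\min\{\lambda_k,\max\{\lambda_{k+1},\gamma_k\}\}.\tag{3.5}$$
On the dual side put $\pi'(j):=\min\{\pi(j),\mathrm{cell}(s_j)\}$. Define $\gamma_k$ in the same way with powers of $M$, and put
$$\lambda'_{k+1}:=\max_{l\ge k}\ \min\{\lambda_{l+1},\gamma_l\}.\tag{3.6}$$
On each side let $z'_j:=\zeta'_j/\lambda'_{\pi'(j)}$. Take one step toward these two vectors with $\theta=0$.

**Phase 2 (primal feasibility steps).** A cut $k$ of the primal $\lambda'$ is *short* if $\gamma_k>\lambda'_{k+1}$. For each short cut in turn, divide the entries of the primal compressed vector in $G'_k$ by $K$. This is done in $\lceil20\sqrt N\log K\rceil$ equal reductions
$$z:=z-\vartheta z_{G'_k},\qquad\vartheta\le1/(20\sqrt N).$$
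Each reduction is followed by a step toward the current compressed vectors with $\theta=0$.

Then renumber the layers, keeping the basis. If $n_k$ short cuts are smaller than $k$, layer $k$ gets the index $k+n_k$ and the factor $K^{n_k}\lambda'_k$. For short $k$, the vacant index $k+n_k+1$ gets the factor $K^{n_k+1}\lambda'_{k+1}$.

**Phase 3 (barrier updates).** All sequences here are dual. Call a nonincreasing sequence $\Lambda$ *admissible* if $\Lambda_{k+1}\ge\min\{\Lambda_k,\gamma_k\}$ for all $k$. Admissibility is preserved by pointwise infima and by rounding down to powers of $M$. We show below that $\lambda'$ is admissible. Hence there is a least admissible $\lambda''\ge\lambda'/M$, and
$$\lambda''_k=\lambda'_kM^{-\iota_k},\qquad\iota_k\in\{0,1\},$$
where $\iota_k:=0$ if $\lambda'_k=0$. For $0\le t\le\log M$ put
$$\lambda_k(t):=\lambda'_k\exp(-t\iota_k),\qquad z_j(t):=z'_j\exp(t\iota_{\pi'(j)}).$$
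Starting at $t=0$, take steps toward $\big(z^P,\ z(t)-\theta(z(t)-\dot z(t))\big)$ with parameter $\theta$. After the rescaling in such a step, $t$ has increased by $-\log(1-\theta)$. To choose $\theta$, start from $\min\{1/20,\ 1-\exp(t)/M\}$ and halve until $x_+,s_+>0$ and $\delta(x_+,s_+)\le1/4$. The solution of (3.1) is affine in $\theta$, so the trials need no new factorization. The phase ends at $t=\log M$.

> **Primal-Dual Infeasible IPM**
>
> **Input:** the pair $(E)$ and the number $M$.
> **begin**
> &emsp;take the initial state;
> &emsp;**while** $p(\lambda^P)+p(\lambda^D)>-2$ **do**
> &emsp;&emsp;Phase 1; Phase 2; Phase 3;
> &emsp;return the vectors (4.2) of both sides with $\omega=0$.
> **end**

Figure 1: The algorithm.

The factor sequences are constant for $k\le\min\{1,\min_j\pi(j)\}$ and vanish for large $k$, so only finitely many terms are handled.

## 4 Analysis of the Algorithm

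### 4.1 Upper bound for $\delta(x_+,s_+)$

**Lemma 4.1.** *Let $x,s>0$, $\delta(x,s)\le1/4$ and $0\le\theta\le1/20$. Suppose that $x(e+f)\in x'+L$ and $s(e+g)\in s'+L^\perp$, where*
$$\|f\|_\infty,\ \|g\|_\infty,\ \|f+g+\theta e\|\le\tfrac1{20},\qquad\|fg\|\le\tfrac1{100}.$$
*Then the step (3.1) gives $x_+,s_+>0$ and $\delta(x_+,s_+)\le1/4$.*

*Proof.* We have $0.86\le v_j\le1.12$. Put $d_x:=v\Delta x/x$ and $d_s:=v\Delta s/s$. The vectors $d_x-vf$ and $d_s-vg$ are orthogonal. Their sum is
$$(e-v^2)(e-\theta v^{-1})-v(f+g+\theta e),$$
which has norm at most $0.31$. Hence $\|d_x\|_\infty,\|d_s\|_\infty<0.37$, and positivity follows. Moreover,
$$\|d_xd_s\|\le0.0125+0.112\cdot0.31+0.31^2/2<0.1.$$
Since $(1-\theta)(x_+s_+-e)=d_xd_s-(e-v)(e-v^2)$, we get $\delta(x_+,s_+)\le(0.1+1/16)/0.95<1/4$. $\square$

The *center* of a positive pair $(x,s)$ is the unique positive pair $x^\circ\in x+L$, $s^\circ\in s+L^\perp$ with $x^\circ s^\circ=e$.

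**Lemma 4.2.** *If $\delta:=\delta(x,s)\le1/4$, then $\|x^\circ/x-e\|\le2\delta$ and $\|s^\circ/s-e\|\le2\delta$.*

*Proof.* Put $w:=vx^\circ/x$, so that $s^\circ/s=w^{-1}/v$. The relation $(x-x^\circ)^T(s-s^\circ)=0$ reads
$$\sum_jv_j(w_j-1)^2/w_j=\|e-v\|^2\le(0.54\delta)^2.$$
Thus $5/6\le w_j\le6/5$, and $\|w-e\|,\|w^{-1}-e\|\le0.64\delta$. Both norms in the statement are therefore at most $(0.64+0.54)\delta/0.86$. $\square$

### 4.2 Comparison with the unperturbed problems

**Lemma 4.3.** *Let $0<x\in z+L$, $\sigma>0$ and $G\subseteq\{1,\dots,N\}$. Suppose that $|z_j|\le\sigma$ on $G$ and $x_j\ge M\sigma$ outside $G$. Then there is $y\in z-z_G+L$ with*
$$|x_j-y_j|\le\min\{x_j,M\sigma/2\}\ \text{ for all }j,\qquad y_j=0\ \text{ if }x_j\le\sigma.$$

*Proof.* Decompose $x-z$ conformally. Let $d$ be $z_G$ plus the summands of $\infty$-norm at most $2\kappa\sigma$, and put $y:=x-d$. Then $\|d\|_\infty\le\sigma+2N\kappa\sigma\le M\sigma/2$, which settles the indices outside $G$.

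For $j\in G$, the number $d_j$ lies between $z_j$ and $x_j$. So $|d_j|\le x_j$ if $x_j>\sigma$. If $x_j\le\sigma$, then $j\in G$ and $|x_j-z_j|\le2\sigma$. Every summand that is nonzero at $j$ is then included in $d$, and $d_j=x_j$. $\square$

Let $x$ fit a layering. By (3.4), the lemma applies at each cut $k$ with $G=G_k$ and $\sigma=\sigma_k$. It gives $y^k\in z-z_{G_k}+L$ with
$$0\le y^k\le2x,\qquad y^k_j=0\ \text{ if }x_j\le\sigma_k,\qquad y_j^k\ge x_j/2\ \text{ if }x_j\ge M\sigma_k.\tag{4.1}$$
Let $\omega\ge0$ be smaller than all positive factors, and put $\lambda^\omega_k:=\max\{\lambda_k,\omega\}$. Summation by parts shows that
$$X:=\omega x+\sum_{k\text{ a cut}}(\lambda_k^\omega-\lambda_{k+1}^\omega)\,y^k\ \in\ \zeta+L=\hat x+L.\tag{4.2}$$
So $X$ is feasible for $(E)$. Let $S$ be the corresponding dual vector.

For $\omega>0$ define $F(t):=\lambda_k^\omega t$ on $\sigma_k<t\le\sigma_{k-1}$. This function is strictly increasing, and by (4.1)
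$$F(x_j/M)\le X_j\le F(Mx_j),\qquad F(\alpha t)\ge\alpha F(t)\quad(\alpha\ge1).\tag{4.3}$$
Let $W$ be the corresponding dual function.

**Lemma 4.4.** *In a state, $x_j<\ell_k$ implies $x^{\rm opt}_j\le M^5\lambda^P_k\ell_k$, and $s_j<\ell_k$ implies $s^{\rm opt}_j\le M^5\lambda^D_k\ell_k$.*

*Proof.* By symmetry we treat the primal side. Since $M^5\ell_k=\sigma_{k-1}$, it suffices to prove $x_j^{\rm opt}\le F(M^5x_j)$ and let $\omega\to0$. We may assume $x_j^{\rm opt}>X_j$.

A conformal decomposition of $x^{\rm opt}-X$ contains a vector $h$ with $h_j\ge(x_j^{\rm opt}-X_j)/N$. The point $x^{\rm opt}-h$ is feasible, so $S^Th=\hat s^Th\le0$. Suppose that $s_i\le s_j/M^3$ whenever $h_i<0$. Then (4.3) gives $S_i\le S_j/M$ for these $i$, and $S^Th\ge S_jh_j(1-N\kappa/M)>0$, a contradiction.

Hence some $i$ has $h_i<0$ and $x_i\le2M^3x_j$. As $|h_i|\le X_i$,
$$x_j^{\rm opt}\le X_j+N\kappa X_i\le(1+N\kappa)F(2M^4x_j)\le F(M^5x_j).\qquad\square$$

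The next lemma compares two states, however many steps lie between them.

**Lemma 4.5.** *If two states, labeled $0$ and $1$, satisfy $\lambda^{P,1}\ge\lambda^{P,0}$ and $\lambda^{D,1}\le M\lambda^{D,0}$, then $s^1\ge s^0/M^8$.*

*Proof.* Use the same small $\omega>0$ for both states. Then $F_1\ge F_0$ and $W_1(t)\le W_0(Mt)$. Suppose that $s_j^1<t/M^8$, where $t:=s^0_j$. By (4.3), $S_j^1\le S_j^0/M$. So a conformal decomposition of $S^0-S^1\in L^\perp$ contains $h$ with $h_j\ge S_j^0/(2N)$. Each nonzero entry of $h$ satisfies
$$|h_i|\ge S_j^0/M\ge W_0(t/M^2).$$
If $h_i>0$, then $h_i\le S_i^0\le W_0(Ms_i^0)$, so $x_i^0\le2M^3/t$. If $h_i<0$, then $|h_i|\le S^1_i\le W_0(M^2s_i^1)$, so $x_i^1\le2M^4/t$. From $h^TX^1=h^TX^0$ we obtain
$$h_jX_j^1\le\sum_{h_i>0}h_iX_i^0+\sum_{h_i<0}|h_i|X_i^1\le N\kappa h_jF_1(2M^5/t)\le h_jF_1(M^6/t).$$
Thus $x_j^1\le M^7/t$ and $s_j^1\ge3t/(4M^7)$, a contradiction. $\square$

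### 4.3 The algorithm is well defined

**Lemma 4.6.** *Let a round start from a state. On either side, written in primal notation, $\zeta'_j=0$ whenever $\lambda'_{\pi'(j)}=0$. Moreover, $x(e+f)\in z'+L$ for some $f$ with $\|f\|_\infty\le M^{-4}$.*

*Proof.* Let $d=1$ on the primal side and $d=0$ on the dual side. Then $\pi'\le\pi+d$ and $x_j\ge\ell_{\pi'(j)}/M^{10}$. By (3.5) and (3.6), every $k$ satisfies
$$\lambda'_k=\lambda_{k-d},\qquad\text{or}\qquad\lambda'_k<\lambda_{k-d}\ \text{ and }\ \rho'_{k-1}\le\lambda'_k\ell_{k+1}.\tag{4.4}$$
Fix $j$ and put $k:=\pi'(j)$. Every $i$ with $T'_{ji}\neq0$ has $\pi(i)\ge k-d$, and $\zeta'=T'\zeta$. If $\lambda_{k-d}=0$, it follows that $\zeta'_j=z'_j=(T'z)_j=0$. Otherwise,
$$(T'z)_j-\frac{\zeta'_j}{\lambda_{k-d}}=\sum_iT'_{ji}\Big(1-\frac{\lambda_{\pi(i)}}{\lambda_{k-d}}\Big)z_i.$$
For a nonzero term there is an old cut $l$ with $k-d\le l<\pi(i)$. By (3.4), the sum has modulus at most $N\kappa M\ell_{k+1}$.

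In the first case of (4.4), $\zeta'_j/\lambda_{k-d}=z'_j$. In the second, (3.2) gives $|\zeta'_j|\le M\lambda'_k\ell_{k+1}$, so these two numbers differ by at most $M\ell_{k+1}$. This also completes the proof of the first assertion.

Altogether $|z'_j-(T'z)_j|\le M^2\ell_{k+1}\le M^{-4}x_j$. We may take $f:=(z'-T'z)/x$. $\square$

Since $\hat x\notin L$ and $\hat s\notin L^\perp$, the first assertion also shows that $\lambda'$ is not identically zero.

**Lemma 4.7.** *Every round starts from a state, and the primal factors never decrease while the dual factors never increase. Phases 1 and 2 together decrease no entry of $s$ by more than the factor $M$. In Phase 3 the center exists for every $t$, and the centers and the iterates are states.*

*Proof.* We use induction on the rounds. The monotonicity of the factors is immediate from their definitions. Each value $\pi^D(j)$ was assigned in a state with $s_j\ge\ell_{\pi^D(j)}$. By Lemma 4.5, every later state therefore satisfies
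$$s_j\ge\ell_{\pi^D(j)}/M^8.\tag{4.5}$$

*Phase 1.* The step is covered by Lemmas 4.1 and 4.6. On the dual side $G'_k\subseteq G_k$, so the old $\lambda$ is admissible for the new $\gamma$. As $\lambda'\le\lambda$,
$$\lambda'_{k+1}\ge\min\{\lambda_{k+1},\gamma_k\}\ge\min\{\lambda_k,\gamma_k\}\ge\min\{\lambda'_k,\gamma_k\}.$$
Thus $\lambda'$ is admissible, and $(\pi',\lambda')$ is a dual layering.

*Phase 2.* Primal cuts that are not short satisfy (3.3). For a short cut $k$, (3.5) gives $\lambda'_{k+1}=\lambda_k<\lambda'_k\le\lambda_{k-1}$. So $k-1$ is an old cut. Since $G'_k\subseteq G_{k-1}$,
$$0<\rho'_k\le\lambda_k\ell_{k+1}=\lambda'_{k+1}\ell_{k+1}.\tag{4.6}$$
As for (3.4), it follows that $|z'_j|\le M\ell_{k+1}$ on $G'_k$.

During the phase the compressed vector has entries $\eta_{\pi'(j)}z'_j$. Here $\eta$ is nonincreasing from $1$ to some $\eta_\infty>0$ and drops only at short cuts. Let $(x,s)$ be the pair at the start of the round, and let $\tilde x=x(e+f)$ and $\tilde s=s(e+g)$ be given by Lemma 4.6. Apply Lemma 4.3 to $\tilde x$ at each short cut, with $\sigma=M\ell_{k+1}$, and put
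$$x^\sharp:=\eta_\infty\tilde x+\sum_k(\eta_k-\eta_{k+1})y^k.$$
This point lies in the current primal affine space, and $\eta_{\pi'(j)}\tilde x_j/2\le x^\sharp_j\le2\tilde x_j$. If the current pair $(x^c,s^c)$ is positive with $\delta\le1/4$, orthogonality gives
$$(x^\sharp)^Ts^c+\tilde s^Tx^c=(x^c)^Ts^c+(x^\sharp)^T\tilde s\le4N.$$
Using $x^cs^c\ge\frac34e$, we conclude that
$$x_j^c\ge\eta_{\pi'(j)}\ell_{\pi'(j)}/M,\qquad s^c\ge s/M.\tag{4.7}$$

Lemma 4.3 now applies to $x^c$ at the short cut $k$ being treated, with $\sigma=\eta_kM\ell_{k+1}$. Its vector $y$ gives $f:=-\vartheta(x^c-y)/x^c$ with $\|f\|\le1/20$. Lemma 4.1, with $g=0$, covers the next step. By induction, (4.7) holds throughout the phase.

The renumbered factors are nonincreasing, because the positive $\lambda'_k$ are powers of $K$. Each of their cuts has the form $k+n_k$, with $k$ a cut of $\lambda'$, and its set is $G'_k$. The right-hand side of (3.3) there equals $\lambda'_{k+1}\ell_{k+1}$ if $k$ is short and $\lambda'_{k+1}\ell_{k+2}$ otherwise. So (3.3) holds, by (4.6). By (4.5) and (4.7), Phase 2 ends in a state.

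*Phase 3.* The sequence $\lambda(t)$ is a convex combination of $\lambda'$ and $\lambda''$. At a cut of $\lambda''$ we have $\gamma_k\le\lambda''_{k+1}\le\lambda_{k+1}(t)$. At a cut of $\lambda'$ that is not a cut of $\lambda''$ we have $\iota_{k+1}=0$, so again $\gamma_k\le\lambda_{k+1}(t)$. Hence $(\pi',\lambda(t))$ is a layering.

By (4.5), (4.7) and Lemma 4.2, the center at $t=0$ is a state. Suppose that the center at time $t$ is a state. Apply Lemma 4.5 with this center as state $0$ and the end of Phase 2 as state $1$. With (4.5) and (4.7) this gives
$$x_j^\circ(t)\ge\ell_{\pi^P(j)}/(2M^9),\qquad s_j^\circ(t)\ge\ell_{\pi^D(j)}/M^8.$$
These bounds are strictly stronger than fitting requires. As $x^\circ s^\circ=e$, they also confine the centers to a compact set of positive pairs. By continuity, the centers exist and satisfy the bounds on all of $[0,\log M]$. By Lemma 4.2 an iterate is at least $2/3$ of its center, so it is a state too. That Phase 3 takes finitely many steps is shown in Lemma 4.10, which needs only the existence of these centers. $\square$

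When the algorithm stops, its output is optimal. Indeed, put $p:=p(\lambda^P)$ and $p':=p(\lambda^D)$. For $\omega=0$, the inequality $X_jS_j>0$ would imply $x_js_j>\sigma_p\sigma_{p'}\ge M^{10}$, which is impossible.

### 4.4 Upper bound for the number of rounds

**Lemma 4.8.** *One always has $p(\lambda^P)\le1+4m_x$, and at most $4m_x$ short cuts occur in the whole run.*

*Proof.* Put $a_k:=\lambda_k\ell_k$ on the primal side, so that $a_{k+1}\le a_k/K$. We claim that, for $1\le k<p(\lambda)$,
$$\big[a_{k+1}/(MK^2),\ M^5a_k\big]\ \text{ contains a positive entry of }x^{\rm opt}.\tag{4.8}$$
This is vacuous initially. In a round, $\rho'_k\le\|x^{\rm opt}_{G'_k}\|$. So by Lemma 4.4, if $\rho'_k>0$, some entry of $x^{\rm opt}$ lies in $[\rho'_k/M,\ M^5a_k]$.

Put $a'_k:=\lambda'_k\ell_k\ge a_k$. If $a'_{k+1}>a_{k+1}$, then $\lambda'_{k+1}\le\gamma_k$, and hence $\rho'_k>a'_{k+1}/K^2$. If $a'_{k+1}=a_{k+1}>0$, we use the old relation (4.8). In both cases $[a'_{k+1}/(MK^2),\ M^5a_k]$ contains an entry.

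The renumbering preserves the numbers $a'_k$. For short $k$ it inserts $a_k$ between $a'_k$ and $a'_{k+1}$. In that case $\gamma_k>\lambda_k$, so $\rho'_k>a_k/K^2$, and $[a_k/(MK^2),\ M^5a_k]$ contains an entry as well. Thus (4.8) holds for all new consecutive pairs.

Suppose that $[\alpha,2\alpha]$ meets the intervals (4.8) with indices $k<l$. Then $a_{k+1},\dots,a_l$ lie in $[\alpha/M^5,\ 2MK^2\alpha]$, whose endpoints have ratio less than $K^3$. So $l-k\le3$, and therefore $p(\lambda)-1\le4m_x$. Finally, $p(\lambda)$ never decreases, and by (4.6) each short cut increases it by one. $\square$

**Lemma 4.9.** *The number $R$ of rounds is at most $16(4+4m_x+7m_s)$.*

*Proof.* Consider the integer powers of $K$ that are at least $\ell_1$ or lie within a factor $K^3$ of a positive entry of $s^{\rm opt}$. List them decreasingly as $E_i$, with $E_i=\ell_i$ for $i\le1$, and continue the list by zeros. Then $E_i=0$ for $i>1+7m_s$. If $E_{i+1}<E_i/K$, the construction gives
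$$E_{i-1}=KE_i,\qquad s^{\rm opt}\text{ has no positive entry in }[E_{i+1}/K^2,\ K^2E_i].\tag{4.9}$$

We show that after $16d$ rounds the dual factors satisfy
$$\lambda_k\ell_k\le E_{k+d}\quad\text{for all }k.\tag{4.10}$$
This holds for $d=0$. Assume it for $d$; it then remains true in all later rounds. Put $\Lambda_k:=E_{k+d+1}/\ell_{k+1}$, a nonincreasing sequence.

Let $l$ be a cut of $\Lambda$, and put $i:=l+d+1$. Then (4.9) applies. In each of the next $16$ rounds, Lemma 4.4 gives $s^{\rm opt}_j\le M^5E_{i-1}\le K^2E_i$ on $G'_l$. By (4.9), these entries are at most $E_{i+1}/K^2$. Consequently
$$\gamma_l\le M\rho'_l/\ell_{l+2}\le M^2\Lambda_{l+1}/K^2\le\Lambda_{l+1}/K.$$
Thus $\Lambda/M^h$ is admissible for $0\le h\le16$.

If $l$ is not a cut of $\Lambda$, then $\lambda_{l+1}\le\Lambda_l=\Lambda_{l+1}$. So (3.6) gives $\lambda'\le\Lambda$ in the first of these rounds. If $\lambda'\le\Lambda/M^{h-1}$ in the $h$th round, then $\min\{\lambda',\Lambda/M^h\}$ is admissible and at least $\lambda'/M$. By minimality, $\lambda''\le\Lambda/M^h$. After $16$ rounds we have $\lambda\le\Lambda/K$, which is (4.10) for $d+1$.

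It follows that $p(\lambda^D)\le1+7m_s-d$ after $16d$ rounds. By Lemma 4.8, the stopping test holds for $d=4+4m_x+7m_s$. $\square$

### 4.5 Upper bound for the number of barrier updates

Fix one execution of Phase 3. Its centers are smooth in $t$. Define
$$u:=-\dot x^\circ/x^\circ=\dot s^\circ/s^\circ,\qquad q:=\|u(e-u)\|,\qquad H:=\sqrt{1+4q}.$$
Since $(1-2u_j)^2\le H^2$, the vectors $e-2u$, $u$ and $e-u$ have $\infty$-norm at most $H$.

**Lemma 4.10.** *Phase 3 takes at most $1+61\int_0^{\log M}H\,dt$ steps.*

*Proof.* Since $\ddot z=\dot z$, we have
$$x^\circ(u^2-u-\dot u)=\ddot x^\circ+\dot x^\circ\in L,\qquad s^\circ(u^2-u+\dot u)=\ddot s^\circ-\dot s^\circ\in L^\perp.$$
Orthogonality gives $\|\dot u\|=q$. Hence $|\dot q|\le Hq$ and $|\dot H|\le H^2/2$ almost everywhere. So $1/H$ is Lipschitz with constant $1/2$.

Let $(x,s)$ be the iterate at time $t$, and let $\theta\le1/(30H(t))$. Put
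$$f:=-\theta u\,x^\circ/x,\qquad g:=-\theta(e-u)\,s^\circ/s.$$
Then $xf\in L$ and $sg\in-\theta(z-\dot z)+L^\perp$. By Lemma 4.2, $\|f\|_\infty,\|g\|_\infty\le1/20$ and $\|fg\|\le\frac94\theta^2q<1/100$. Also
$$\|f+g+\theta e\|=\theta\,\big\|u(e-x^\circ/x)+(e-u)(e-s^\circ/s)\big\|\le\theta H\le1/30.$$
By Lemma 4.1, every such $\theta$ is accepted. Therefore each step but the last increases $t$ by at least $1/(60H(t))$. By the Lipschitz bound, the integral of $H$ over that step is at least $1/61$. $\square$

The potential that pays for these steps is
$$\Phi(x):=\sum_j\log\max\{1,\ x_j/\chi\},\qquad\chi:=\ell_{2+4m_x}.$$

**Lemma 4.11.** *For almost all $t$ one has $H^2\le37-8\,\frac{d}{dt}\Phi(x^\circ(t))$.*

*Proof.* Fix $0<t<\log M$, write $(x,s)$ for the center, and let $P$ be as in (2.2). Let $z=z(t)$ and the sets $G_k$ belong to the dual layering. Then
$$u=P(x\dot z),\qquad\bar u:=Pe=P(xz).$$
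For a dual cut $k$ put $\alpha^k:=P(x(z-z_{G_k}))$ and $\beta^k:=P(xz_{G_k})$. We have $\alpha^k=P(xy^k)$, with $y^k$ the dual vector from (4.1). Since $x=s^{-1}$, relations (2.2), (4.1) and (3.4) give
$$|\alpha_j^k|\le M^2s_j/\sigma_k,\qquad|\beta_j^k|\le M^3\ell_{k+2}/s_j.$$

Fix $j$, and let $l$ be the least index with $\ell_{l+1}<s_j$. The sequence $\iota$ changes only at cuts of $\lambda(t)$, so
$$u=\iota_l\bar u+\sum_{k<l}(\iota_k-\iota_{k+1})\alpha^k+\sum_{k\ge l}(\iota_{k+1}-\iota_k)\beta^k.$$
Summing two geometric series gives $|u_j-\iota_l\bar u_j|\le M^{-2}$. Thus each $u_j$ is within $M^{-2}$ of $0$ or of $\bar u_j$. As $|\bar u_j|\le\sqrt N$,
$$\sum_j|u_j(\bar u_j-u_j)|\le1.\tag{4.11}$$

Next let $J:=\{j:x_j>\chi\}$ and $p:=p(\lambda^P)$. The primal vector $y^p$ from (4.1) satisfies $x-y^p\in L$. Hence $e-\bar u=(I-P)(y^p/x)$. By Lemma 4.8, $\chi\le\ell_{p+1}$. For $j\notin J$, (2.2) therefore gives
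$$|1-\bar u_j|\le M^2x_j/\sigma_p\le M^{-3}.$$
Together with (4.11), this yields $\sum_{j\notin J}|u_j(1-u_j)|\le2$.

Since $Pu=u$, we also have $|u^T(e-u)|=|u^T(\bar u-u)|\le1$. It follows that $\|u_J\|^2\le e^Tu_J+3$, and so
$$q\le\|u_J\|^2+\|u_J\|+2\le2\|u_J\|^2+3\le2e^Tu_J+9.$$
Finally, $e^Tu_J=-\frac d{dt}\Phi(x^\circ(t))$ almost everywhere. $\square$

### 4.6 Complexity analysis

We follow $\Phi$ along the centers of the whole run. It is nonnegative, and its initial value is $O(Nm_x\log M)$.

In a round with a short cut, Lemmas 4.2 and 4.7 show that Phases 1 and 2 increase $\Phi$ by at most $N\log(6M)$. There are at most $4m_x$ such rounds.

In any other round, let $(x^\circ,s^\circ)$ be the old center. By Lemma 4.6 the new affine spaces contain $x^\circ+xf$ and $s^\circ+sg$. These differ from the old center by relative amounts of at most $2M^{-4}$, and their proximity is at most $5\sqrt NM^{-4}$. By Lemma 4.2, Phase 1 increases $\Phi$ by at most $12N^{3/2}M^{-4}\le1$.

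We now sum Lemma 4.11 over all executions of Phase 3. Since $R=O(m_x+m_s)=O(N)$,
$$\sum\int H^2\,dt=O(Nm_x\log M).$$
The intervals of integration have total length $R\log M$. By Lemma 4.10 and the Cauchy–Schwarz inequality, the total number of steps in Phase 3 is
$$O\big(\sqrt{Nm_x(m_x+m_s)}\,\log M\big).\tag{4.12}$$
Phase 1 takes $R$ steps in all, and Phase 2 takes $O(m_x\sqrt N\log M)$. So (4.12) bounds the whole run. This leads to our main result.

**Theorem 4.12.** *Let $(P)$ and $(D)$ be feasible, let $1\le m=\mathrm{rank}\,A<n$, and let $\xi>0$ satisfy $\|(x^*;s^*)\|_\infty\le\xi$ for an optimal pair. In exact arithmetic the following hold, with absolute constants.*

*(i) Given $M\ge300n\kappa_A$, an exact optimal pair is found after*
$$O\Big(\sqrt{n\,(1+\mathrm{sc}(x^*))(1+\mathrm{sc}(s^*))}\ \log M\Big)$$
*full-Newton steps.*

*(ii) Without knowledge of $\kappa_A$, an exact optimal pair is found after*
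$$O\big(\sqrt{nm(n-m)}\,\log(n\kappa_A)\big)$$
*full-Newton steps.*

*(iii) For $0<\epsilon\le\Theta$, again without knowledge of $\kappa_A$, an $\epsilon$-solution is found after*
$$O\Big(\sqrt n\,\min\Big\{\log\frac{n\Theta}{\epsilon},\ \sqrt{m(n-m)}\,\log(n\kappa_A)\Big\}\Big)$$
*full-Newton steps.*

*Proof.* (i) The properties of $(E)$ used in Sections 3 and 4 are symmetric in its two sides. Run the algorithm and its copy with the sides exchanged, alternating their steps. One of them stops within the bound (4.12) with $m_x(m_x+m_s)$ replaced by
$$\min\{m_x,m_s\}(m_x+m_s)\le2m_xm_s.$$
Lemma 2.1 with $\epsilon=0$ converts its output.

(ii) By (i) and (2.1), there is an absolute constant $C$ such that $C\sqrt{nm(n-m)}\log M$ steps suffice whenever $M\ge300n\kappa_A$. Start with $M=300n$. Abandon an attempt if it exceeds this budget, if an instruction cannot be carried out, or if its output fails the optimality conditions of $(P)$ and $(D)$. In that case square $M$ and start again. The last value of $M$ is at most $(300n\kappa_A)^2$, and the budgets form a geometric series.

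(iii) Alternate the steps of (ii) with those of a classical short-step process. It starts at $(\hat x,\hat s)$ and uses (3.1) with $(x',s')=(x,s)$ and $\theta=1/(20\sqrt N)$. Lemma 4.1 applies with $f=g=0$. After $i$ steps, $(x,(1-\theta)^is)$ is feasible for $(E)$ and has gap at most $\frac54N(1-\theta)^i$. Lemma 2.1 gives the first term of the minimum. $\square$

**Corollary 4.13.** *For feasible $(P)$ and $(D)$, an exact optimal pair can be found in $O(\sqrt{nm(n-m)}\,\log(n\bar\chi_A^*))$ full-Newton steps, with neither $\xi$ nor a condition number given.*

*Proof.* By [3, Theorem 2.5], a positive diagonal $D$ with $\bar\chi_{AD}\le n(\bar\chi^*_A)^3$ can be computed in $O(n^2m^2+n^3)$ operations. Apply part (ii) to the rescaled problem, using $\xi:=M(1+\|\bar x\|_1+\|\bar s\|_1)$ in the attempt with parameter $M$. By (C1) and (C2), this number bounds all primal and dual basic solutions once $M\ge\kappa_{AD}$. $\square$

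Besides the Newton steps and scalar work on the factor sequences, a round needs two computations on each side. One Gaussian elimination gives $T$, and one orthogonalization of its rows gives all the $\rho_k$. The output needs one conformal decomposition on each side. For valid $M$ there are $O(n)$ rounds, so this additional linear algebra takes $O(n^4)$ operations in all.

## 5 Conclusions

Under the hypotheses of Theorem 4.5 in [11], with $m<n$, we replaced the bound $10\sqrt2\,n\log(\Theta/\epsilon)$ by the minimum in Theorem 4.12(iii). Its first term is the classical bound for an extended problem. Its second term is the new one: it does not depend on $\epsilon$, $\xi$, $b$ or $c$, and it suffices for an exact solution. For totally unimodular matrices $\kappa_A=1$, and the bound becomes $O(n\sqrt{\min\{m,n-m\}}\,\log n)$.

The result concerns a modified method, not the unchanged algorithm of [11]. It counts Newton steps in exact arithmetic, and its constants are large. We do not know whether the weights of [12] can be combined with the potential $\Phi$ to lower the dependence on $n$ further.
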